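# Lossless Local Privacy for Homogeneous Voting Rules in Large Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private voting adds noise to every ballot, and this noise normally changes who wins. A randomized voting rule, however, has randomness of its own. We ask when that randomness can absorb the noise, so that the winner has exactly the prescribed distribution at every profile. We answer this for every fixed homogeneous rule (one that depends only on vote shares), under pure local differential privacy and for sufficiently many agents. The infimum of the feasible privacy budgets is $\Theta(\log(1+1/\rho))$, where $\rho$ measures how far the winning probabilities continue analytically to complex vote shares while staying positive at real ones. The constants are absolute. For polynomial and other entire rules, the infimum is exactly $\ln(1+1/\rho)$. The lower bounds hold for all interactive protocols, and the upper bounds use one round with public coins. Finally, we show that every continuous rule that equalizes the expected utilities of given groups can be approximated uniformly by a rule that equalizes them exactly and can be run, in large enough elections, with any positive budget.

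## 1. Introduction

A voting rule that treats groups of agents fairly needs to know who belongs to which group, and agents may not want to reveal this. Mohsin et al. (2022) therefore combine group fairness with *local differential privacy (local DP)*, in which agents randomize their own reports. They bound the effect of this noise on estimates of utility and fairness. They close by asking whether randomized rules can provide local DP and group fairness together, with the same randomness serving both purposes.

We study the strongest form of this idea. A protocol *implements* a randomized rule if, at every profile, its winner has exactly the distribution that the rule prescribes. Privacy is then lossless: fairness, expected utility, and every other property of the winning probabilities are unchanged. We consider *homogeneous* rules, which depend only on the share of agents of each type, where a type is a ranking together with any protected features. The *privacy cost* $\varepsilon^*(r)$ of such a rule is the infimum of the budgets that allow it to be implemented in all sufficiently large elections (Definition 1).

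With a trusted aggregator, every rule with positive Lipschitz winning probabilities is already $O(1/n)$-DP for $n$ agents. In the local model, the cost turns out to be governed by the behavior of the rule on electorates that cannot exist, whose vote shares are negative or complex. The *radius* $\rho(r)$ measures how far the rule extends to these electorates as a holomorphic function that is positive at real points (Definition 2). Our main result (Theorem 5) is that every homogeneous rule satisfies

$$\ln\Big(1+\frac{c}{\rho(r)}\Big)\ \le\ \varepsilon^*(r)\ \le\ 4\ln\Big(1+\frac{4}{\rho(r)}\Big).$$

Here $c>0$ is an absolute constant, so neither side depends separately on the number of alternatives or groups. If the winning probabilities are entire functions, then $\varepsilon^*(r)=\ln(1+1/\rho(r))$.

The theorem separates rules that look alike (Table 1). With two alternatives, the logit rule, which is the exponential mechanism, has a positive cost that no number of agents removes. The probit rule has cost zero. Random dictatorship mixed with a fair coin has a cost that diverges as the weight of the coin tends to zero. Majority among three sampled agents, mixed in the same way, always costs less than $\ln 3$.

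We then return to fairness, measured in expected utility. For any collection of possibly overlapping groups, the exactly fair rules of cost zero are dense among the continuous exactly fair rules (Theorem 6). They come arbitrarily close to the best fair welfare on any compact set of nondegenerate vote shares. At degenerate shares, every fair rule of finite cost must choose uniformly.

Throughout, the rule is fixed before the number of agents grows. The number of agents required depends on the rule, the set of types, and the budget. We do not bound it, and we make no claim about running time.

## 2. Related Work

**Privacy in Voting.** Wang et al. (2019) estimate positional scores under local DP. Hillebrand et al. (2026b) give upper and lower bounds on the margin needed to recover the winner of common rules with high probability. These works measure the error caused by privacy. Li et al. (2023) study the loss in voting axioms under central DP. We know of no earlier characterization of the rules that local privacy leaves unchanged.

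**Fairness and Privacy.** Cummings et al. (2019) prove that pure DP, exact equality of opportunity, and nontrivial accuracy are incompatible in classification. Khalili et al. (2021) give conditions under which the exponential mechanism is exactly fair in a selection problem. Our fairness requirement is in expectation over all randomness in the protocol, and it holds at every profile.

**Exact Simulation.** Calmon et al. (2025), Hillebrand et al. (2026a), and Du et al. (2026) construct unbiased estimators of functions of noisy statistics. Their noise distributions are given, and their estimates need not be probabilities. We need estimates that are always probabilities, and we optimize over all protocols. The closest analogue of our theorem concerns Bernoulli factories, which turn $p$-coins into an $f(p)$-coin (Keane & O'Brien, 1994). Nacu and Peres (2005) show that fast factories correspond to real analytic functions. Their resource is an unlimited sequence of independent samples, whereas ours is a fixed profile with a privacy constraint on each agent.

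**Techniques.** The product form of transcript probabilities is standard (see McGregor et al., 2010). Lemmas 3 and 4 adapt the privacy blanket of Balle et al. (2019) and the clone argument of Feldman et al. (2021). Lemma 1 is classical. Lemma 2 is a relative of Kantorovich's theorem on Bernstein polynomials outside their interval (see Lorentz, 1953), and Lemma 8 is an explicit approximation in the spirit of Carleman (1927).

## 3. Preliminaries

### 3.1 Voting Rules

Let $\mathcal A$ be a set of $m$ alternatives and $\mathcal X$ a set of $k\ge2$ types. A *profile* is a list $P=(t_1,\dots,t_n)\in\mathcal X^n$. Its *tally* is $x(P)=\frac1n\sum_i e_{t_i}$, where $e_t$ is a unit vector. Tallies form the set $\Delta_{\mathbb Q}$ of rational points in the simplex $\Delta\subset\mathbb R^{\mathcal X}$.

A *lottery* is a probability distribution on $\mathcal A$, and $\bar p$ is the uniform lottery. A *homogeneous rule*, or simply a *rule*, is a map $r$ from $\Delta_{\mathbb Q}$ to lotteries. We do not assume continuity. When discussing cost and radius we discard alternatives that never win, so that no coordinate $r_a$ is identically zero.

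### 3.2 Local Differential Privacy

A protocol exchanges discrete messages over any number of rounds. An agent's messages depend only on her type, her private coins, and the transcript so far, which includes any public coins. The aggregator draws the winner using the transcript. The protocol is *$\varepsilon$-local DP* if changing one agent's type changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$. We write

$$\lambda=\frac1{e^\varepsilon-1}.$$

We will often use *replacement noise*, specified by $\kappa>0$ and distributions $\pi_1,\dots,\pi_n\in\Delta$. Independently, agent $i$ reports her type with probability $1/(1+\kappa)$, and otherwise reports a sample from $\pi_i$. With uniform $\pi_i$, this is randomized response (Warner, 1965), called the *flipping-coin algorithm* by Mohsin et al. Its budget is $\ln(1+k/\kappa)$.

Given reports $Y=(y_1,\dots,y_n)$, put $q_i=(1+\kappa)e_{y_i}-\kappa\pi_i$. The *decoder* of a function $f$ on tallies is

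$$\mathcal Df(Y)=\sum_{P'=(t'_1,\dots,t'_n)}f(x(P'))\prod_{i=1}^n q_i(t'_i).\tag{1}$$

At the true profile $P$, the vectors $q_i$ are independent and $\mathbb E q_i=e_{t_i}$. Hence $\mathbb E\,\mathcal Df(Y)=f(x(P))$. Also, $\mathcal D1=1$.

### 3.3 Signed Tallies and Holomorphic Functions

Let $H=\{z\in\mathbb C^{\mathcal X}:\sum_t z_t=1\}$ and $V=\{\zeta\in\mathbb C^{\mathcal X}:\sum_t\zeta_t=0\}$. Let $V_{\mathbb R}$ be the set of real points of $V$. We use the bilinear pairing $\langle\zeta,z\rangle=\sum_t\zeta_tz_t$.

The *negative mass* of a real $x\in H$ is $\nu(x)=\sum_t\max(-x_t,0)$. For $R>0$, we have $\nu(x)\le R$ if and only if

$$x=(1+R)x'-Rx''\quad\text{for some }x',x''\in\Delta.\tag{2}$$

To obtain (2), add the mass $R-\nu(x)$, spread evenly over the types, to both the positive and the negative part of $x$. If $\nu(x)<R$, this gives $x'$ and $x''$ with positive coordinates.

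For $R,T\in(0,\infty]$, define the open convex set

$$\Omega(R,T)=\{x+\mathrm iy\in H:\ \nu(x)<R,\ \|y\|_1<2T\}.$$

Write $\zeta=\alpha+\mathrm i\beta$ and $\operatorname{osc}\alpha=\max_t\alpha_t-\min_t\alpha_t$. For finite $R$ and $T$, (2) gives

$$h_{R,T}(\zeta):=\sup_{z\in\Omega(R,T)}\operatorname{Re}\langle\zeta,z\rangle=\max_t\alpha_t+R\operatorname{osc}\alpha+T\operatorname{osc}\beta.$$

**Lemma 1.** *Let $0<R'<R$ and $0<T'<T$. Every holomorphic $f$ on $\Omega(R,T)$ has a representation*

$$f(z)=\int_V e^{\langle\zeta,z\rangle}\,d\mu(\zeta),\qquad z\in\Omega(R',T'),$$

*where $\mu$ is a complex measure. The integral $\int e^{h_{R',T'}}d|\mu|$ is finite and at most $C\sup|f|$, with $C$ independent of $f$. In particular, $f$ is a uniform limit of polynomials on $\Omega(R',T')$.*

*Proof.* Choose a bounded, smoothly bounded convex domain $U$ that contains the closure of $\Omega(R',T')$ and whose closure lies in $\Omega(R,T)$. Put $d=k-1$. The Cauchy–Leray formula (Range, 1986, Chapter IV) states that

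$$f(z)=\int_{\partial U}\frac{f(w)\,d\sigma(w)}{\langle\xi(w),w-z\rangle^{d}},\qquad z\in U.$$

Here $\sigma$ is a finite complex measure independent of $f$, and $\xi(w)\in V$ is the complex gradient of a defining function of $U$. The map $\xi$ is continuous, and $\operatorname{Re}\langle\xi(w),w-z\rangle>0$ for $z\in U$. By compactness, $\operatorname{Re}\langle\xi(w),w\rangle-h_{R',T'}(\xi(w))\ge\delta$ for some $\delta>0$ and all $w\in\partial U$.

Now substitute $s^{-d}=\int_0^\infty e^{-\tau s}\tau^{d-1}d\tau/(d-1)!$. Let $\mu$ be the image of

$$f(w)\,e^{-\tau\langle\xi(w),w\rangle}\frac{\tau^{d-1}}{(d-1)!}\,d\tau\,d\sigma(w)$$

under $(\tau,w)\mapsto\tau\xi(w)$. Then $\int e^{h_{R',T'}}d|\mu|\le\delta^{-d}\|\sigma\|\sup_{\partial U}|f|$. For the last claim, restrict $\mu$ to a large ball and truncate the exponential series. □

## 4. Privacy Cost in Voting

We start with an example that shows why negative vote shares matter.

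**Example 1.** *There are two alternatives and two types, and $x$ is the share of agents who prefer the first alternative. Let it win with probability $\theta/2+(1-\theta)x$, where $0<\theta<1$. Under the flipping-coin algorithm, the unbiased estimate $\hat x$ of $x$ ranges from $-\kappa/2$ to $1+\kappa/2$. The decoder is $\theta/2+(1-\theta)\hat x$, which is a probability for all reports exactly when $\kappa\le\theta/(1-\theta)$. Extreme reports become rare as $n$ grows, but they remain possible.*

**Definition 1** (Privacy cost)**.** A protocol for $n$ agents *implements* $r$ if its winner has distribution $r(x(P))$ for every $P\in\mathcal X^n$. The rule is *$\varepsilon$-implementable* if, for every sufficiently large $n$, some $\varepsilon$-local DP protocol implements it. Its *privacy cost* $\varepsilon^*(r)$ is the infimum of such $\varepsilon>0$, or $\infty$ if there is none.

**Definition 2** (Radius)**.** A rule is *admissible on* $\Omega(R,T)$ if each $r_a$ extends to a holomorphic function on this set that is strictly positive at its real points. The *radius* $\rho(r)$ is the supremum of the $R$ for which $r$ is admissible on $\Omega(R,R)$, or $0$ if there is none.

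By the identity theorem, a holomorphic extension of a rule is unique, is real at real points, and has coordinates summing to one. We also denote it by $r$.

The next lemma extends the calculation in Example 1 to holomorphic functions.

**Lemma 2.** *Consider replacement noise with all $\pi_i=\pi$. Let $\hat x(Y)=(1+\kappa)x(Y)-\kappa\pi$, and let $E_Y(\zeta)$ be the decoder of $x\mapsto e^{\langle\zeta,x\rangle}$. Then*

$$E_Y(\zeta)=\prod_{i=1}^n\sum_t q_i(t)e^{\zeta_t/n},\qquad |E_Y(\zeta)|\le e^{h_{\kappa,\kappa}(\zeta)}.\tag{3}$$

*If $f$ is holomorphic on $\Omega(R,R)$ with $R>\kappa$, then $\max_Y|\mathcal Df(Y)-f(\hat x(Y))|\to0$ as $n\to\infty$.*

*Proof.* The product formula follows from (1). Its $i$-th factor equals

$$e^{\zeta_{y_i}/n}+\kappa\sum_t\pi_t\big(e^{\zeta_{y_i}/n}-e^{\zeta_t/n}\big).$$

This has modulus at most $e^{\max\alpha/n}\big(1+\kappa(\operatorname{osc}\alpha+\operatorname{osc}\beta)/n\big)$, which proves the bound.

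For fixed $\zeta$, the same factor is $\exp(\langle\zeta,q_i\rangle/n+O(n^{-2}))$. Hence $\max_Y|E_Y(\zeta)-e^{\langle\zeta,\hat x(Y)\rangle}|\to0$. This maximum is at most $2e^{h_{\kappa,\kappa}(\zeta)}$, because $\nu(\hat x(Y))\le\kappa$. Represent $f$ by Lemma 1 with $R'=T'\in(\kappa,R)$. Then $\mathcal Df(Y)=\int E_Y\,d\mu$, and dominated convergence finishes the proof. □

## 5. Lower Bounds for Voting Rules

In this section we show that an $\varepsilon$-implementable rule has radius at least $c\lambda$. We first show that any private protocol forces the decoder to be nonnegative, which makes high-order differences of the rule small. Comparing elections with $n$ and $2n$ agents then gives a holomorphic extension. Finally, we rule out real zeros of this extension.

### 5.1 Reduction to Replacement Noise

**Lemma 3.** *Suppose an $\varepsilon$-local DP protocol implements $r$ for $n$ agents. If $0<\kappa\le\lambda$, then $\mathcal Dr(Y)$ is a lottery for all $\pi_1,\dots,\pi_n$ and all $Y\in\mathcal X^n$.*

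*Proof.* Given the public coins, the probability of a transcript $\tau$ depends on the profile through a product with one factor per agent. Normalize these factors by their values at a fixed reference profile. By privacy, all profiles have the same null sets of transcripts. We obtain

$$r_a(x(P))=\int\prod_iF_i(t_i,\tau)\,d\omega_a(\tau),$$

where $\omega_a$ is the reference law of the transcript, weighted by the probability of announcing $a$. Privacy gives $0<F_i(s,\tau)\le e^\varepsilon F_i(t,\tau)$ for all $i,s,t$ and almost every $\tau$. Therefore

$$\mathcal Dr_a(Y)=\int\prod_i\Big((1+\kappa)F_i(y_i,\tau)-\kappa\sum_t\pi_i(t)F_i(t,\tau)\Big)d\omega_a(\tau)\ge0,$$

since $1+\kappa\ge\kappa e^\varepsilon$. The coordinates sum to $\mathcal D1=1$. □

A *mixed difference of order $j$* of a function $f$ on tallies is defined as follows. Fix a profile and mark $j$ distinct agents. Give the $\ell$-th marked agent two distinct possible types $s_\ell$ and $s'_\ell$. Sum $f(x(P))$ over the resulting $2^j$ profiles, with a factor $-1$ for each marked agent who has type $s_\ell$.

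**Lemma 4.** *Suppose an $\varepsilon$-local DP protocol implements $r$ for $n$ agents. Let $B,j$ be positive integers with $jB\le n$. Every mixed difference of $r_a$ of order $j$ on $n$ agents has absolute value at most $\eta^j$, where*

$$\eta=\frac{2}{\sqrt{B\lambda(1+\lambda)}}.$$

*Proof.* Form $j$ disjoint blocks of $B$ agents, each containing one marked agent. Use replacement noise with $\kappa=\lambda$. In block $\ell$, let every $\pi_i$ be uniform on $\{s_\ell,s'_\ell\}$, and choose the remaining $\pi_i$ arbitrarily.

By Lemma 3, $\mathcal Dr_a$ takes values in $[0,1]$. By (1), it is invariant under permutations within a block, so it depends on each block only through the histogram of its reports. Let $Q_\ell$ and $Q'_\ell$ be the laws of this histogram for the two types of the marked agent. The mixed difference is the integral of $\mathcal Dr_a$ against the product of the signed measures $Q'_\ell-Q_\ell$ and the law of the remaining reports. It is thus at most $\prod_\ell\|Q'_\ell-Q_\ell\|_1$ in absolute value.

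Condition on which agents in block $\ell$ are replaced. If the marked agent is replaced, the two laws agree. Otherwise, which happens with probability $1/(1+\lambda)$, suppose $J$ other agents are replaced. The two histograms are then the same function of $\mathrm{Bin}(J,\frac12)$ and of $1+\mathrm{Bin}(J,\frac12)$, respectively. These have $\ell_1$ distance

$$2\cdot2^{-J}\binom J{\lfloor J/2\rfloor}\le\frac2{\sqrt{J+1}}.$$

Since $J\sim\mathrm{Bin}(B-1,\frac{\lambda}{1+\lambda})$, we have $\mathbb E\frac1{J+1}\le\frac{1+\lambda}{B\lambda}$. Jensen's inequality gives

$$\|Q'_\ell-Q_\ell\|_1\le\frac2{1+\lambda}\sqrt{\frac{1+\lambda}{B\lambda}}=\eta.\qquad□$$

### 5.2 Holomorphic Extension

The next lemma is where we use that the same rule applies to elections of different sizes.

**Lemma 5.** *Let $f:\Delta_{\mathbb Q}\to\mathbb R$ and $0<\eta\le1/50$. Suppose that for every multiple $N$ of some $N_0$, every mixed difference of $f$ of order $1\le j\le N$ on $N$ agents is at most $\eta^j$ in absolute value. Then $f$ extends holomorphically to*

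$$\{w\in H:\ 3e\eta\,(1+\|w\|_1)<1\}.$$

*Proof.* The stated domain contains $\Delta$. Use coordinates $w_1,\dots,w_{k-1}$, so that the origin is the tally in which everyone has type $k$. Fix a multiple $N$ of $N_0$. Let $\nabla_t$ and $\delta_t$ be the forward differences in $w_t$ with steps $1/N$ and $1/(2N)$. Newton's polynomial

$$F_N(w)=\sum_{|\mathbf j|\le N}\nabla^{\mathbf j}f(0)\prod_{t<k}\binom{Nw_t}{j_t}$$

has degree at most $N$ and agrees with $f$ at all tallies of $N$ agents. Define $F_{2N}$ in the same way.

We have $|\delta^{\mathbf j}F_{2N}(0)|\le\eta^{|\mathbf j|}$ for every $\mathbf j\ne0$. Indeed, this quantity is a mixed difference of $f$ when $|\mathbf j|\le2N$, and is zero otherwise. Since $\nabla_t=2\delta_t+\delta_t^2$,

$$|\nabla^{\mathbf j}F_{2N}(0)|\le(2\eta+\eta^2)^{|\mathbf j|}\le(3\eta)^{|\mathbf j|}.$$

Expand $F_{2N}$ by Newton's formula with step $1/N$. Every tally of $N$ agents is also a tally of $2N$ agents, so the terms with $|\mathbf j|\le N$ add up to $F_N$. For the other terms, bound each falling factorial by the rising factorial of the modulus. Vandermonde's identity then gives, for $j>N$,

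$$\sum_{|\mathbf j|=j}\prod_{t<k}\Big|\binom{Nw_t}{j_t}\Big|\le\frac{(N\|w\|_1+j)^j}{j!}\le\big(e(1+\|w\|_1)\big)^j.$$

Consequently,

$$|F_{2N}(w)-F_N(w)|\le\sum_{j>N}\big(3e\eta(1+\|w\|_1)\big)^j.$$

So $F_N,F_{2N},F_{4N},\dots$ converge locally uniformly on the stated domain. The limit is holomorphic and equals $f$ at all tallies of $2^\ell N$ agents, for all $\ell$. The limits for different $N$ agree at the dyadic tallies, which are dense in $\Delta$, so they coincide. Every rational tally is covered by some $N$. □

**Theorem 1** (**Private Rules Are Analytic**). *Every $\varepsilon$-implementable rule extends holomorphically to $\Omega(c\lambda,c\lambda)$, where $c=1/15000$.*

*Proof.* Let $B=\lceil10^4/(\lambda(1+\lambda))\rceil$, so that $\eta\le1/50$ in Lemma 4. Fix $a\in\mathcal A$ and $x\in\Delta_{\mathbb Q}$, and put

$$f(w)=r_a\big((1-1/B)x+w/B\big).$$

Take $N$ large with $Nx$ integral. Adding $(B-1)N$ agents with tally $x$ turns a mixed difference of $f$ on $N$ agents into one of $r_a$ on $BN$ agents. By Lemma 4, the hypothesis of Lemma 5 holds.

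Substitute $w=x+B(z-x)$ in the extension of $f$. This gives a holomorphic function $f_x$ on

$$U_x=\{z\in H:\|z-x\|_1<s\},\qquad s=\frac{2}{25\eta B},$$

because $1+\|w\|_1<2+0.08/\eta\le0.12/\eta<1/(3e\eta)$ there. The function $f_x$ equals $r_a$ at the rational points of

$$\Delta_x=\{z\in\Delta:z\ge(1-1/B)x\}.$$

Since $s\ge4/B$, we have $\Delta_x\subset U_x$.

We check that these local extensions agree. If $\|x-x'\|_1\le2/B$, then

$$(1-1/B)\sum_t\max(x_t,x'_t)\le1-1/B^2<1.$$

So $\Delta_x\cap\Delta_{x'}$ has nonempty relative interior in $\Delta$, and $f_x=f_{x'}$ on the convex set $U_x\cap U_{x'}$. For arbitrary $x,x'$, a point of $U_x\cap U_{x'}$ lies in $U_{x''}$ for every rational $x''$ on the segment between them. Moving along the segment in short steps shows that $f_x$ and $f_{x'}$ agree at that point. Thus $r_a$ extends to all points at $\ell_1$ distance less than $s$ from $\Delta$.

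Finally, $s=\frac1{25}\sqrt{\lambda(1+\lambda)/B}$. If $B=1$, then $s\ge\lambda/25$. Otherwise $B\le2\cdot10^4/(\lambda(1+\lambda))$, and $s\ge\lambda/3600$. In both cases $s\ge4c\lambda$. By (2), every point of $\Omega(c\lambda,c\lambda)$ is at distance less than $4c\lambda$ from $\Delta$. □

**Remark 1.** Exponentially accurate implementation already forces analyticity near $\Delta$. Suppose that, for some $\gamma>0$ and all large $n$, an $\varepsilon$-local DP protocol has winning probabilities within $e^{-\gamma n}$ of $r$. After a random relabeling of the agents, these probabilities depend only on the tally, so Lemma 4 applies to them. The differences of $f$ in the proof above are then at most $\eta^j+2^je^{-\gamma BN}\le(\eta+2e^{-\gamma B})^j$. For large $B$ this is at most $50^{-j}$, and the same argument gives an extension to a neighborhood of $\Delta$.

### 5.3 Positivity

Lemmas 2 and 3 together give nonnegativity at signed tallies. Our protocols need strict positivity, which requires examining the decoder at scale $n^{-1/2}$.

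**Theorem 2** (**Positivity at Signed Tallies**). *If $r$ is $\varepsilon$-implementable and extends holomorphically to $\Omega(R,R)$ with $R\le\lambda$, then it is admissible on $\Omega(R,R)$.*

*Proof.* Fix $a$ and a real $z\in\Omega(R,R)$. Choose $\nu(z)<\kappa<R'<R$. By (2), $z=(1+\kappa)x-\kappa\pi$ for some $x,\pi\in\Delta$ with positive coordinates. We use replacement noise with this $\kappa$ and all $\pi_i=\pi$.

Represent $r_a$ on $\Omega(R',R')$ by a measure $\mu$ as in Lemma 1. Let $|\cdot|$ be the Euclidean norm. On $V$ we have $h_{R',R'}(\zeta)\ge h_{\kappa,\kappa}(\zeta)+\gamma|\zeta|$ for some $\gamma>0$. Therefore

$$\int|\zeta|^\ell e^{h_{\kappa,\kappa}(\zeta)}d|\mu|<\infty\quad\text{for all }\ell\ge0.\tag{4}$$

Put $d\mu_z=e^{\langle\zeta,z\rangle}d\mu$. The moments of $\mu_z$ are the derivatives of $r_a$ at $z$. Since $r_a$ is not identically zero, there is a least order $j\ge0$ at which some derivative is nonzero. Then $\mu_z$ annihilates all polynomials in $\zeta$ of degree less than $j$, while $w\mapsto\int\langle\zeta,w\rangle^jd\mu_z$ is a nonzero polynomial on $V_{\mathbb R}$.

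Fix $w\in V_{\mathbb R}$. Since $x$ has positive coordinates, we can choose reports $Y_n$ with $\hat x(Y_n)=z+w/\sqrt n+O(1/n)$. Define

$$\Psi_n(\xi)=e^{-\sqrt n\langle\xi,z\rangle}E_{Y_n}(\sqrt n\,\xi).$$

Expanding the logarithm of each factor in (3) to second order gives, locally uniformly on $V$,

$$\Psi_n(\xi)\to\Psi(\xi;w):=\exp\big(\langle\xi,w\rangle-S(\xi)/2\big),$$

where

$$S(\xi)=\sum_yx_y\Big[\kappa\sum_t\pi_t(\xi_t-\xi_y)^2+\kappa^2(\langle\pi,\xi\rangle-\xi_y)^2\Big].$$

The quadratic form $S$ is positive definite on $V_{\mathbb R}$.

Let $\Psi_n^{[\ell]}$ and $\Psi^{[\ell]}$ be the homogeneous parts of degree $\ell$ in $\xi$. We claim that, with $C$ independent of $n$ and $\zeta$,

$$\big|e^{\langle\zeta,z\rangle}\big|\,\Big|\Psi_n\Big(\frac\zeta{\sqrt n}\Big)-\sum_{\ell\le j}n^{-\ell/2}\Psi_n^{[\ell]}(\zeta)\Big|\le C\,e^{h_{\kappa,\kappa}(\zeta)}\Big(\frac{|\zeta|}{\sqrt n}\Big)^{j+1}.\tag{5}$$

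Note that $|e^{\langle\zeta,z\rangle}|\le e^{h_{\kappa,\kappa}(\zeta)}$, and that the $\Psi_n$ are uniformly bounded on the ball of radius 2. For $|\zeta|\le\sqrt n$, (5) follows from Cauchy's estimates. For $|\zeta|>\sqrt n$, the same estimates bound each polynomial term by a constant times $(|\zeta|/\sqrt n)^{j+1}$. The remaining term is $e^{\langle\zeta,z\rangle}\Psi_n(\zeta/\sqrt n)=E_{Y_n}(\zeta)$, which is bounded by (3).

Now $\mathcal Dr_a(Y_n)=\int\Psi_n(\zeta/\sqrt n)\,d\mu_z$, and the terms with $\ell<j$ integrate to zero. By (4) and (5),

$$n^{j/2}\,\mathcal Dr_a(Y_n)\to Q(w):=\int\Psi^{[j]}(\zeta;w)\,d\mu_z(\zeta).$$

Lemma 3 gives $Q(w)\ge0$ for every $w\in V_{\mathbb R}$. Moreover, $Q$ is a nonzero polynomial, since its part of degree $j$ is $\frac1{j!}\int\langle\zeta,w\rangle^jd\mu_z$.

Let $G$ be the centered Gaussian vector in $V_{\mathbb R}$ with $\mathbb E\langle\xi,G\rangle^2=S(\xi)$. It has full support, so $\mathbb EQ(G)>0$. On the other hand, $\mathbb E\Psi(\xi;G)=1$ for all $\xi$. If $j\ge1$, this implies $\mathbb E\Psi^{[j]}(\xi;G)=0$ and hence $\mathbb EQ(G)=0$, a contradiction. So $j=0$, and $r_a(z)=Q>0$. □

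## 6. Designing Lossless Private Protocols

We give two constructions. The first uses the flipping-coin algorithm, and its budget depends on the number $k$ of types, which is at least $m!$ when types include full rankings. The second removes this dependence.

### 6.1 Framework 1: Decoding the Flipping-Coin Algorithm

**Theorem 3** (**Lossless Flipping-Coin Protocol**). *If $0<\kappa<\rho(r)$, then for all large $n$ the rule $r$ is implemented by running the flipping-coin algorithm with parameter $\kappa$ and drawing the winner from $\mathcal Dr(Y)$.*

*Proof.* Each $r_a$ is bounded away from zero on the compact set of real points with $\nu\le\kappa$, which contains every $\hat x(Y)$. By Lemma 2, $\mathcal Dr_a(Y)>0$ for all $Y$ once $n$ is large. The coordinates sum to one and have expectation $r(x(P))$. □

In particular, a rule of infinite radius can be implemented with any positive budget.

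### 6.2 Framework 2: A Budget Independent of the Number of Types

We will write a rule as a mixture of two rules. The first has infinite radius, so Theorem 3 applies to it with any budget. The second is very close to the uniform lottery on a complex domain, and we implement it by sampling an exponential from Lemma 1. Put

$$\varepsilon(R,T)=\ln(1+1/R)+3\ln(1+4/T).$$

**Lemma 6.** *For all finite $R,T>0$, all $n$, and all $\zeta\in V$, there is a one-round $\varepsilon(R,T)$-local DP protocol that produces a complex number $Z$ with $\mathbb EZ=e^{\langle\zeta,x(P)\rangle}$ and, always, $|Z|\le e^{h_{R,T}(\zeta)}$.*

*Proof.* Suppose an agent holds an element of a public finite set $\mathcal S\subset\mathbb C$ with mean $\bar s$. If she applies the flipping-coin algorithm on $\mathcal S$ and reports $y$, then $y+\kappa(y-\bar s)$ is an unbiased estimate of her element. The budget is $\ln(1+|\mathcal S|/\kappa)$. An agent of type $t$ uses this device twice, independently.

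*Modulus.* She rounds $e^{\alpha_t/n}$ at random, preserving its mean, to $s_-=e^{\min\alpha/n}$ or $s_+=e^{\max\alpha/n}$. She uses $\kappa=2R$, so the budget is at most $\ln(1+1/R)$. The estimate has modulus at most

$$s_++R(s_+-s_-)\le\exp\big((\max\alpha+R\operatorname{osc}\alpha)/n\big).$$

*Phase.* The points $e^{\mathrm i\beta_t/n}$, $t\in\mathcal X$, lie in a square of side $d=\operatorname{osc}\beta/n$. Divide it into $K^2$ equal square cells, where $K=\lceil3/T\rceil$. Let $\mathcal S$ consist of the corners of the cells that contain one of these points. She rounds her point to a corner of its cell, preserving its mean, and uses $\kappa=T/3$. The estimate has modulus at most

$$1+\sqrt2\,d/K+\sqrt2\,\kappa d\le1+Td\le e^{Td}.$$

With $v=3/T$, the budget is at most $\ln(1+v(2+v)^2)\le3\ln(1+4v/3)=3\ln(1+4/T)$.

Let $Z$ be the product of all $2n$ estimates. Independence gives its expectation, and the two displayed bounds give its modulus. □

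**Lemma 7.** *Let $0<R'<R$ and $0<T'<T$. There is $\delta\in(0,1/m)$ with the following property. If a rule extends holomorphically to $\Omega(R,T)$ and satisfies $|r_a-1/m|\le\delta$ there for all $a$, then for every $n$ it is implemented by a one-round $\varepsilon(R',T')$-local DP protocol with public coins.*

*Proof.* Represent $r_a-1/m$ by $\mu_a$ using Lemma 1, and write $h=h_{R',T'}$. The measure $\sum_ae^h|\mu_a|$ has total mass $L\le mC\delta$. If $L=0$, the rule is uniform. Otherwise, normalize this measure to a probability measure $\omega$.

Draw $\zeta\sim\omega$ publicly, obtain $Z$ from Lemma 6 with parameters $R',T'$, and set

$$b_a=\operatorname{Re}\Big(Z\,\frac{d\mu_a}{d\omega}(\zeta)\Big).$$

Then $|b_a|\le L$ and $\mathbb Eb_a=r_a(x(P))-1/m$. Announce $a$ with probability

$$\frac1m+b_a-\frac1m\sum_{a'}b_{a'}.$$

These numbers form a lottery if $\delta\le1/(2m^2C)$. Their expectations are $r_a(x(P))$, since $\sum_a\mathbb Eb_a=0$. □

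The next lemma turns a polynomial into a rule of infinite radius, while hardly changing it on a given complex domain. For $I\subseteq\mathcal X$, write $z(I)=\sum_{t\in I}z_t$.

**Lemma 8.** *Let $0\le R_1<R_2<\infty$ and $b=(R_1+R_2)/2$. Let $p:H\to\mathbb C^{\mathcal A}$ be a polynomial map with real coefficients whose coordinates sum to one and are positive at the real points with $\nu\le R_2$. Define*

$$\chi_L(z)=\exp\Big(-\sum_{I\subseteq\mathcal X}e^{-L(z(I)+b)}\Big),\qquad p^L=\bar p+\chi_L\cdot(p-\bar p).$$

*For large $L$, $p^L$ is a rule of infinite radius. As $L\to\infty$, $p^L\to p$ uniformly on bounded subsets of $\{z\in H:\nu(\operatorname{Re}z)\le R_1\}$.*

*Proof.* The map $p^L$ is entire and its coordinates sum to one. Note that $\nu(x)=\max_I(-x(I))$. If $\nu(\operatorname{Re}z)\le R_1$, the sum in $\chi_L$ has modulus at most $2^ke^{-L(b-R_1)}$. This proves the convergence.

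Now let $x$ be real, so that $0<\chi_L(x)<1$. If $\nu(x)\le R_2$, then $p^L(x)$ is a mixture of two positive lotteries. If $\nu(x)>R_2$, we use $\|x\|_1=1+2\nu(x)$ to get

$$\chi_L(x)\,|p_a(x)-1/m|\le C(1+\nu(x))^{\deg p}\exp\big(-e^{L(\nu(x)-b)}\big).$$

For large $L$, this is less than $1/m$ for all such $x$. So $p^L$ is positive at every real point. □

**Theorem 4** (**Lossless Protocols for Admissible Rules**). *If $r$ is admissible on $\Omega(R,T)$, where $R,T\in(0,\infty]$, then it is $\varepsilon$-implementable for every $\varepsilon>\varepsilon(R,T)$. One round with public coins suffices.*

*Proof.* Choose finite positive $R_0<R_1<R_2<R$ and $T_0<T_1<T$ with $\varepsilon(R_0,T_0)\le\varepsilon$. Let $\delta$ be given by Lemma 7 for the domains $\Omega(R_0,T_0)\subset\Omega(R_1,T_1)$. By compactness, there is $\theta\in(0,1)$ such that

$$f=\frac{r-\theta\bar p}{1-\theta}$$

is positive at all real points with $\nu\le R_2$.

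By Lemma 1, we can approximate $f$ uniformly on the closure of $\Omega(R_2,T_1)$ by a polynomial map $p$. We make its coefficients real by averaging $p(z)$ with $\overline{p(\bar z)}$. We make its coordinates sum to one by subtracting $(\sum_ap_a-1)/m$ from each. Both operations leave $f$ unchanged, so the approximation remains arbitrarily close. A close enough $p$ satisfies the hypothesis of Lemma 8.

That lemma gives a rule $r'$ of infinite radius with $|r'_a-f_a|\le\theta\delta$ on $\Omega(R_1,T_1)$. Define

$$r''=\bar p+\frac{1-\theta}\theta(f-r'),\qquad\text{so that}\qquad r=(1-\theta)r'+\theta r''.$$

Lemma 7 implements $r''$ with budget $\varepsilon$. Theorem 3 implements $r'$ with the same budget for all large $n$. A public coin selects the protocol for $r''$ with probability $\theta$ and the protocol for $r'$ otherwise. □

### 6.3 General Result

We now combine the bounds, with the conventions $1/0=\infty$ and $1/\infty=0$.

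**Theorem 5** (**Privacy Cost of Homogeneous Rules**). *Let $r$ be a homogeneous rule on any finite sets of types and alternatives.*

1. *With $c=1/15000$,*
$$\ln(1+c/\rho(r))\le\varepsilon^*(r)\le4\ln(1+4/\rho(r)).$$
2. *If $r$ extends holomorphically to all of $H$, then $\varepsilon^*(r)=\ln(1+1/\rho(r))$.*

*Both parts remain true if only one-round protocols with public coins are allowed.*

*Proof.* Suppose $r$ is $\varepsilon$-implementable. Theorems 1 and 2 give $\rho(r)\ge c/(e^\varepsilon-1)$. If $r$ is entire, Theorem 2 applies with $R=\lambda$ and gives $\rho(r)\ge1/(e^\varepsilon-1)$. These are the two lower bounds.

For the upper bounds we may assume $\rho(r)>0$. Apply Theorem 4 with $R=T=\rho(r)$. In the entire case, apply it with $R=\rho(r)$ and $T=\infty$. □

So a rule has finite cost exactly when its winning probabilities are real analytic and positive on a neighborhood of the closed simplex. It has cost zero exactly when they are entire and positive at every real point of $H$, and in that case the flipping-coin algorithm suffices. Every nonconstant rule with finitely many values has infinite cost. This includes Plurality, Borda, and Copeland mixed with the uniform lottery at any fixed weight below one.

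| Rule | Probability that the first alternative wins | Radius | Privacy cost |
|---|---|---|---|
| Majority | $\frac\theta2+(1-\theta)\mathbf 1[x>\frac12]$ | $0$ | $\infty$ |
| Random dictatorship | $\frac\theta2+(1-\theta)x$ | $\frac\theta{2(1-\theta)}$ | $\ln\frac{2-\theta}\theta$ |
| Majority of three samples | $\frac\theta2+(1-\theta)(3x^2-2x^3)$ | $>\frac12$ | $<\ln3$ |
| Logit | $1/(1+e^{-s(2x-1)})$ | $\frac\pi{2s}$ | $\Theta(\ln(1+s))$ |
| Probit | $\Phi(s(2x-1))$ | $\infty$ | $0$ |

Table 1: Rules in the setting of Example 1. Here $0<\theta<1$, $s>0$, and $\Phi$ is the standard normal distribution function.

For the rules in Table 1, $\Omega(R,T)$ is the rectangle $-R<\operatorname{Re}x<1+R$, $|\operatorname{Im}x|<T$. The third row holds because $3x^2-2x^3$ stays in $[0,1]$ on $[-\frac12,\frac32]$. The fourth holds because the nearest poles are at $\frac12\pm\frac{\mathrm i\pi}{2s}$. With a trusted aggregator, each of the last four rules is $O(1/n)$-DP.

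## 7. Adding Group Fairness

Let a type now be any pair consisting of a ranking of $\mathcal A$ and a label from a finite set. Groups $G_1,\dots,G_q$ are sets of labels and may overlap. Since privacy applies to the whole type, labels are protected along with votes, and the group sizes need not be known.

Let $g_j(t)$ indicate that type $t$ belongs to $G_j$. As in Mohsin et al. (2022), the utility $u(a,t)$ is $u_\ell$ when $t$ ranks $a$ in position $\ell$, where $u_1\ge\dots\ge u_m$ and $u_1>u_m$. For a lottery $p$, put $U_p(t)=\sum_ap_au(a,t)$. Its *welfare* is the average utility $W(p,x)=\sum_tx_tU_p(t)$. Define the $q\times m$ matrix

$$\Gamma(x)_{ja}=\operatorname{Cov}_{t\sim x}\big(g_j(t),u(a,t)\big),$$

whose entries are polynomials in $x$.

**Definition 3** (Exact fairness)**.** A lottery $p$ is *fair at* $x$ if $\Gamma(x)p=0$. Equivalently, the expected average utility of every nonempty group equals $W(p,x)$. A rule is *fair* if $r(x)$ is fair at $x$ for every $x$.

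This is statistical parity with zero tolerance, applied to expected utilities. The uniform lottery is always fair. Let $W^*(x)$ be the largest welfare of a fair lottery at $x$.

Dropping redundant constraints, we assume that $q\ge1$ and that $1,g_1,\dots,g_q$ are linearly independent. We call $x\in\Delta$ *regular* if $\Gamma(x)$ has rank $q$. For two complementary groups, this means that both are nonempty and that their average utilities differ for some alternative. By a *continuous* rule we mean one that extends continuously to $\Delta$.

**Lemma 9.** *A continuous fair rule equals $\bar p$ at every $x\in\Delta$ that is not regular.*

*Proof.* By continuity, the rule is fair on all of $\Delta$. Choose $v\ne0$ with $v^\top\Gamma(x)=0$, and put $\varphi=\sum_jv_jg_j$. Then $\operatorname{Cov}_x(\varphi,U_p)=0$ for all $p$. Since $\varphi$ is not constant, some label has $\varphi\ne\mathbb E_x\varphi$. Let $t$ have this label and an arbitrary ranking. For $x_s=(1-s)x+se_t$ with $0<s<1$,

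$$\operatorname{Cov}_{x_s}(\varphi,U_p)=s(1-s)\big(\varphi(t)-\mathbb E_x\varphi\big)\big(U_p(t)-\mathbb E_xU_p\big).$$

The left side vanishes for $p=r(x_s)$, so the last factor does too. Letting $s\to0$ shows that $U_{r(x)}$ takes the same value for all rankings. Compare a ranking that has $a$ first and $b$ last with the one obtained by swapping them. This gives $(r_a(x)-r_b(x))(u_1-u_m)=0$. □

**Theorem 6** (**Exact Fairness at Every Privacy Level**). *Let $\eta>0$.*

1. *For every continuous fair rule $r$, there is a fair rule $r'$ with $\varepsilon^*(r')=0$ and $\sup_x\|r(x)-r'(x)\|_1\le\eta$.*
2. *For every compact set $\mathcal K\subset\Delta$ of regular points, there is a fair rule $r'$ with $\varepsilon^*(r')=0$ and $W(r'(x),x)\ge W^*(x)-\eta$ on $\mathcal K$.*
3. *Every fair rule of finite privacy cost equals $\bar p$ at every tally that is not regular.*

*Proof.* Define the polynomial $d=\det(\Gamma\Gamma^\top)$ and the polynomial matrix

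$$M=d\,I-\Gamma^\top\operatorname{adj}(\Gamma\Gamma^\top)\,\Gamma.$$

On $\Delta$ we have $d\ge0$, with $d>0$ exactly at the regular points. Also $\Gamma M=0$, and $Mv=dv$ whenever $\Gamma v=0$. Since $\Gamma\bar p=0$, the matrix $M$ maps vectors with coordinate sum zero to vectors with coordinate sum zero.

For part 1, put $v(x)=r(x)-\bar p$. By Lemma 9, $v$ vanishes wherever $d$ does. Compactness then gives

$$M\frac v{d+s}=\frac d{d+s}\,v\ \to\ v\quad\text{uniformly on }\Delta\text{ as }s\downarrow0.$$

By the Weierstrass theorem, we can approximate $v/(d+s)$ by a real polynomial map $w$ with coordinate sum zero. Thus $Mw$ can be made arbitrarily close to $v$.

Fix a small $\theta>0$ and choose $w$ so that every coordinate of $Mw-v$ is smaller than $\theta/m$ in absolute value on $\Delta$. Then $p=\bar p+(1-\theta)Mw$ is positive on $\Delta$ and within $3\theta$ of $r$ in the $\ell_1$ norm. By compactness, it is positive at all real points with $\nu\le R_2$, for some $R_2>0$. Lemma 8 with $R_1=0$ gives a rule

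$$r'=\bar p+(1-\theta)\chi_LMw$$

of infinite radius that is as close to $p$ on $\Delta$ as we wish. It is fair because $\Gamma M=0$, and it has cost zero by Theorem 3.

For part 2, note that $W^*$ is upper semicontinuous, since limits of fair lotteries are fair. Given $x_0\in\mathcal K$ and an optimal fair lottery $p^*$ at $x_0$, consider

$$x\mapsto\bar p+(1-\theta)\frac{M(x)(p^*-\bar p)}{d(x_0)}.$$

This vector always satisfies the fairness equations and has coordinate sum one. At $x_0$ it equals $(1-\theta)p^*+\theta\bar p$. So for small $\theta>0$, throughout a neighborhood of $x_0$, it is a fair lottery with welfare at least $W^*(x)-\eta/2$.

Cover $\mathcal K$ by finitely many such neighborhoods, and use $\bar p$ on $\Delta\setminus\mathcal K$. A partition of unity combines these maps into a continuous fair rule with the same welfare guarantee on $\mathcal K$. Now apply part 1 with a sufficiently small error.

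Part 3 follows from Theorem 1 and Lemma 9. □

**Remark 2.** If $q<m$, almost every point of $\Delta$ is regular. To see this, give all labels equal shares and choose linearly independent $v_1,\dots,v_q\in\mathbb R^m$ with coordinate sums zero. Starting from uniformly distributed rankings, we can shift the mean utility vector of each label by $s\sum_jg_jv_j$ for small $s>0$, because swaps of first and last place span the vectors of sum zero. Then $\Gamma$ is $s$ times the invertible covariance matrix of the $g_j$ times the matrix with rows $v_j$. So the polynomial $d$ is not identically zero.

Theorem 6 answers the question of Mohsin et al. for large elections. Their flipping-coin algorithm, applied to whole types with any positive budget, supports exact parity at every profile. The welfare loss can be made arbitrarily small on any compact set of regular tallies, and part 3 shows that the restriction to regular tallies is necessary for homogeneous rules.

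## 8. Conclusions and Future Work

We determined, up to absolute constants, the local privacy budget needed to run a homogeneous voting rule in large elections without changing its outcome distribution. For entire rules we determined it exactly. Interaction reduces this budget by at most a constant factor, and for entire rules it does not reduce it at all.

The results also bear on the design of rules. The cost is not continuous under uniform approximation, so the analytic form of a rule matters even when its values barely change. A designer who requires exact parity in expectation can restrict attention to rules of cost zero, with arbitrarily small loss relative to any continuous fair rule.

Several questions remain. We do not know the exact cost of rules with complex singularities, even for the logit rule. It would be useful to bound the number of agents that our protocols need and to make the decoding efficient. Finally, our lower bounds use pure local DP, and approximate DP or the shuffle model may lead to different classes of rules.
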